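# Discretization of tame multistage stochastic programming problems without continuity assumptions—expected loss and the optimal convergence exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the discretization of a multistage stochastic programming problem (MSSPP) whose costs and constraints are tame, i.e. definable in an o-minimal structure. Neither continuity nor convexity is required, so fixed charges and bounded integer variables are allowed. We assume nonempty feasible sets, polynomial growth of the costs, and conditional densities which are bounded, decay fast enough and depend on the past tamely or not at all. First, the normalized cost-to-go functions, which need not be tame, are shown to have bounded variation along every tame curve. Second, grid discretizations with $n$ scenarios are shown to have expected loss $O(n^{-1/k})$, where $k=\sum k_i$ and $k_i$ is the dimension of the random parameter of stage $i$. Third, randomized grids are shown to achieve $O(n^{-1/\kappa}\sqrt{\log n})$, where $\kappa=\sum 2k_i/(k_i+1)$. Finally, we prove that no scenario trees achieve a better exponent on this class, even if they are tailored to the problem.

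**Keywords** Multistage stochastic programming · Mixed-integer problems · Discretization · Expected loss · O-minimal structures

## 1 Introduction

Many sequential decision problems involve set-up costs, thresholds or on/off decisions. Their value functions jump. When the random parameters are continuous, such problems are solved on scenario trees like any others, but the usual estimates of the resulting error do not apply to them.

### 1.1 Expected loss

Šmíd (2009), building on Pflug (2001), measures the quality of a discretization by the *expected loss*. The decision maker discretizes the future anew after each observation and applies the first decision of the approximate problem. The loss is the expected cost of this policy minus the optimal value.

Šmíd reduces the estimation of the loss to the numerical integration of the exact cost-to-go functions. If these are Lipschitz in the latest random parameter and the conditional marginal tails are $O(|z|^{-a})$ with $a>1$, he obtains the rate $O(n^{-1/k+1/(ka)})$. Here $n$ is the number of scenarios and $k$ is the total dimension of the random parameters.

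For a single integral, the Lipschitz property is more than one needs. A piecewise smooth function on $[0,1]^s$ jumps in only $O(m^{s-1})$ of the $m^s$ cells of a regular grid, so the error is still $O(1/m)$.

The difficulty is to carry this argument through several stages. A cost-to-go function arises by alternating minimization and integration. Minimization does not preserve bounds on the variation (see Remark 2). Integration does not preserve a simple piecewise description. The known theorems on parametric integrals (Comte et al. 2000; Cluckers and Miller 2011) treat subanalytic integrands and their logarithms, and they do not cover repeated alternation with minimization. If the densities are merely measurable, the cost-to-go functions need not be piecewise smooth at all.

We therefore do not describe these functions. We show that each of them is Lipschitz with respect to a tame pseudometric in which tame curves have bounded length, and that this property survives both operations.

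### 1.2 Discretization

Quantitative results for multistage problems rest on linearity, convexity or Lipschitz continuity. Examples are the stability theory of Heitsch et al. (2006), the nested distance of Pflug and Pichler (2012, 2026), and the Monte Carlo estimate of Shapiro (2006). The last corresponds, up to logarithms, to the rate $n^{-1/(2(M-1))}$ for $M$ stages. The algorithms of Ahmed et al. (2022) and Zhang and Sun (2022) for multistage mixed-integer problems start from a finite tree and work with Lipschitz or regularized value functions. Keehan and Royset (2025) prove consistency results for approximations of dynamic programs.

For discontinuous integrands, rates are available in one- and two-stage problems (Schultz 1996; Römisch and Vigerske 2008; Tian and Royset 2025; Nguyen et al. 2026). We know of no published rate for general discontinuous problems with more stages.

Under assumptions (a)–(d) of Sect. 2 (tame data, nonempty feasible sets, polynomial growth, and conditions on the densities), we prove the following.

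- The cost-to-go functions, divided by a weight accounting for their growth, have uniformly bounded variation along every tame family of curves (Theorem 1).
- For bounded costs, the loss of any approximation scheme is bounded by a universal power of the Wasserstein distance (Theorem 2).
- Grid discretizations have loss $O(n^{-1/k})$. Randomized grids have mean loss $O(n^{-1/\kappa}\sqrt{\log n})$ (Theorem 3). Here

$$k=\sum_{i=2}^M k_i,\qquad \kappa=\sum_{i=2}^M\kappa_i,\qquad \kappa_i=\frac{2k_i}{k_i+1}. \tag{1}$$

- The first exponent is optimal among grids, and the second among all scenario trees (Theorem 4).

Note that $\kappa\le k$ and $\kappa<2(M-1)$. The exponents do not depend on the type of the singularities or on the dimension of the decisions. The constants depend on the problem and are not explicit. Our assumptions neither imply Šmíd's nor follow from them, since he needs neither tameness nor densities.

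Several ingredients have predecessors. Lemma 1 is a weighted form of Šmíd's Lemma 2. The selection of a worst curve in Lemma 2 goes back to Kurdyka (1998), and Daniilidis and Drusvyatskiy (2017) used it to prove finite length for tame moving sets in Euclidean space. We need a version for abstract pseudometrics, because it can be iterated. Lemma 6(i) follows the idea of Avikainen (2009). Randomized grids and the one-stage exponent $1/2+1/(2s)$ come from discrepancy theory (Beck and Chen 1987; Alexander 1990).

## 2 Approximation of tame problems

The symbol $|\cdot|$ denotes the maximum norm, and $I=[0,1]$. The letters $C$ and $c$ denote positive constants which may change from line to line.

**Definition 1** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^N$ with three properties. It contains all semialgebraic sets. It is closed under finite unions, complements, products and projections. Its members in $\mathbb R$ are finite unions of points and intervals.

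We fix such a structure and call its members *tame*. A mapping, or a family of sets, is tame if its graph is.

The semialgebraic sets form one such structure. Another contains also the exponential function, the logarithm and all real powers (Wilkie 1996). Tame sets and functions are Borel. Anything defined from tame objects by a first-order formula, such as a finite supremum or a limit, is tame. We use three further facts (van den Dries 1998, Chaps. 3 and 6).

- **(T1)** In a tame family of subsets of $\mathbb R$, the number of connected components is bounded.
- **(T2)** If $f:A\times\mathbb R\to\mathbb R$ is tame, there is $N$ such that, for every $a$, at most $N$ points cut $\mathbb R$ into open intervals on which $f(a,\cdot)$ is monotone.
- **(T3)** A tame family of nonempty sets has a tame selection.

**Definition 2** Let $M\ge2$, let $\xi_1\in\mathbb R^{k_1}$ be a parameter, and let $\xi_i\in\mathbb R^{k_i}$, $2\le i\le M$, be random vectors. Write $\bar\xi_i=(\xi_1,\dots,\xi_i)$ and $\bar x_i=(x_1,\dots,x_i)$. Let $P_i(\cdot|\bar\xi_{i-1})$ be the conditional distribution of $\xi_i$, given for every value of $\bar\xi_{i-1}$.

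Let $\mathcal X_i(\bar x_{i-1},\bar\xi_i)\subset\mathbb R^{d_i}$ be the feasible sets and $g_M(\bar x_M,\bar\xi_M)$ the total cost. The MSSPP is the recursion starting from $G_M=g_M$,

$$g_{i-1}(\bar x_{i-1},\bar\xi_i)=\inf_{x_i\in\mathcal X_i(\bar x_{i-1},\bar\xi_i)}G_i(\bar x_i,\bar\xi_i),\qquad 1\le i\le M, \tag{2}$$

$$G_i(\bar x_i,\bar\xi_i)=\int g_i(\bar x_i,\bar\xi_i,z)\,P_{i+1}(dz|\bar\xi_i),\qquad 1\le i<M. \tag{3}$$

Its optimal value is $g_0(\xi_1)$.

Let $U_i$ be the set of all $(\bar x_i,\bar\xi_i)$ with $x_j\in\mathcal X_j(\bar x_{j-1},\bar\xi_j)$ for $j\le i$, and let $U_0$ be a single point. Fix a rational number $q\ge0$ and put

$$w(z)=(1+|z|)^q,\qquad W_i(\bar\xi_i)=\prod_{j\le i}w(\xi_j).$$

We assume throughout that, for some $B,\delta>0$:

**(a)** The function $g_M$ and the mappings $\mathcal X_i$ are tame, and $\mathcal X_i$ has nonempty values on $U_{i-1}\times\mathbb R^{k_i}$.

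**(b)** $|g_M|\le B\,W_M$ on $U_M$.

**(c)** Each $P_i$ has a jointly Borel density $p_i$ with

$$w(z)\,p_i(z|\bar\xi_{i-1})\le B\prod_{\nu=1}^{k_i}(1+|z_\nu|)^{-1-\delta}. \tag{4}$$

**(d)** For each $i$, either $p_i$ is a tame function of $(\bar\xi_{i-1},z)$, or there is a bounded tame vector-valued mapping $\Phi_i$ such that

$$\int w(z)\,\big|p_i(z|\bar\xi)-p_i(z|\bar\xi')\big|\,dz\le|\Phi_i(\bar\xi)-\Phi_i(\bar\xi')|\quad\text{for all }\bar\xi,\bar\xi'.$$

Theorem 1 will show that the recursion is well defined, with Borel functions satisfying $|g_{i-1}|,|G_i|\le CW_i$.

*Remark 1* For independent stages, (d) holds with $\Phi_i=0$, so any densities satisfying (4) are allowed. Autoregressive models and discrete components may be written as tame functions of independent innovations, which then play the role of the $\xi_i$.

Assumptions (a) and (b) cover mixed-integer linear and polynomial problems with nonempty feasible sets, bounded integer variables, and continuous variables bounded by a polynomial in $|\bar\xi_i|$.

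**Definition 3** An *approximation scheme* $\Pi=(\Pi_2,\dots,\Pi_M)$ assigns to every $\bar\xi_{i-1}$ a probability distribution $\Pi_i(\cdot|\bar\xi_{i-1})$ with at most $n_i$ atoms. We say that $\Pi$ has at most $\prod_i n_i$ atoms.

In a *random* scheme, $\Pi_i$ depends also on a seed $\omega_i$. The seeds are independent of one another and of $\bar\xi_M$. Atoms and weights are Borel functions of the history and the seed.

Replacing $P_{i+1}$ by $\Pi_{i+1}$ in (2)–(3) defines functions $\tilde g_{i-1}$ and $\tilde G_i$. Computing them amounts to solving a problem on a finite tree rooted at the observed history $\bar\xi_i$.

## 3 Expected loss

Since the infima need not be attained, we fix a tolerance $\tau\ge0$. An *approximate policy* is any sequence of feasible decisions $\tilde x_i$, Borel in $\bar\xi_i$ and the seeds, such that

$$\tilde G_i(\tilde x_1,\dots,\tilde x_i,\bar\xi_i)\le\tilde g_{i-1}(\tilde x_1,\dots,\tilde x_{i-1},\bar\xi_i)+\tau .$$

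The function $\tilde G_i$ is a tame function of its arguments and of the atoms and weights of the tree. By (T3), approximate policies therefore exist for every $\tau>0$, and for $\tau=0$ whenever the infima are attained.

**Definition 4** The *expected loss* of an approximate policy is

$$\eta_\Pi=\mathbb E\,g_M(\tilde x_1,\dots,\tilde x_M,\bar\xi_M)-g_0(\xi_1).$$

For a random scheme, the expectation includes the seeds.

All our upper bounds hold for every approximate policy.

**Lemma 1** *Let $\varepsilon\ge0$. Suppose that, for $1\le i<M$, there are Borel functions $b_{i+1}(\bar\xi_i,\omega_{i+1})$ with*

$$\Big|\int g_i(\bar x_i,\bar\xi_i,z)\,(\Pi_{i+1}-P_{i+1})(dz|\bar\xi_i)\Big|\le b_{i+1}(\bar\xi_i,\omega_{i+1})\quad\text{on }U_i .$$

*Suppose also that, for every $\bar\xi_i$,*

$$\mathbb E_\omega b_{i+1}\le\varepsilon W_i,\qquad \mathbb E_\omega\int w\,d\Pi_{i+1}\le\int w\,dP_{i+1}.$$

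*Then $\eta_\Pi\le C\varepsilon\,w(\xi_1)+M\tau$.*

*Proof* Put $e_M=0$ and

$$e_i(\bar\xi_i)=b_{i+1}+\int e_{i+1}(\bar\xi_i,z)\,\Pi_{i+1}(dz|\bar\xi_i).$$

Two infima over the same set differ by at most the uniform distance of the functions. Backward induction therefore gives $|G_i-\tilde G_i|\le e_i$ and $|g_{i-1}-\tilde g_{i-1}|\le e_i$.

The function $e_{i+1}$ depends only on the seeds $\omega_{i+2},\dots,\omega_M$, so it is independent of $\Pi_{i+1}$. By (4), $\int w\,dP_{i+1}\le C$. A second backward induction gives $\mathbb E_\omega e_i\le C\varepsilon W_i$.

Along the approximate policy, (3) implies $\mathbb Eg_i=\mathbb EG_i$ for $1\le i<M$. Hence

$$\eta_\Pi=\sum_{i=1}^M\mathbb E(G_i-g_{i-1})\le\sum_{i=1}^M\big(2\,\mathbb Ee_i(\bar\xi_i)+\tau\big).$$

It remains to note that $\mathbb EW_i\le Cw(\xi_1)$. □

## 4 Variation of the cost-to-go functions

**Definition 5** Let $\rho$ be a pseudometric on a tame set $U$. The *length* of a mapping $\gamma:\mathbb R\to U$ is the supremum of $\sum_j\rho(\gamma(t_{j-1}),\gamma(t_j))$ over all finite increasing sequences $(t_j)$.

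We call $\rho$ a *gauge* if it is bounded and tame and if, for every tame $\gamma:A\times\mathbb R\to U$, the length of $\gamma(a,\cdot)$ is bounded uniformly in $a\in A$.

A function $V:U\to\mathbb R$ is *controlled* if $|V(u)-V(u')|\le\rho(u,u')$ for some gauge $\rho$ and all $u,u'$.

The curves need not be continuous, and a controlled function need not be tame. The uniform bound applies also to tame families of curves defined on subsets of $\mathbb R$, since (T3) allows us to extend each curve by one of its own values.

Sums and positive multiples of gauges are gauges, and so are their pull-backs by tame mappings. By (T2), $|\Phi(u)-\Phi(u')|$ is a gauge for every bounded tame $\Phi$. In particular, bounded tame functions are controlled.

The following lemma is the key step.

**Lemma 2** *Let $\rho$ be a gauge on $U$, and let $(X_v)_{v\in Y}$ be a tame family of nonempty subsets of $U$. Then the Hausdorff distance $\sigma(v,v')$ between $X_v$ and $X_{v'}$ with respect to $\rho$ is a gauge on $Y$.*

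*Proof* We have

$$\sigma(v,v')=\sup_{u\in U}\big|\operatorname{dist}_\rho(u,X_v)-\operatorname{dist}_\rho(u,X_{v'})\big|,$$

so $\sigma$ is a bounded tame pseudometric. Let $\gamma:A\times\mathbb R\to Y$ be tame. Write

$$\sigma_a(t,t')=\sigma(\gamma(a,t),\gamma(a,t')),\qquad \phi_a(u,t)=\operatorname{dist}_\rho(u,X_{\gamma(a,t)}).$$

We first consider equidistant partitions. By (T3), there is a point $u_{a,h}(t)\in U$, depending tamely on $(a,h,t)\in A\times(0,\infty)\times\mathbb R$, such that

$$\sigma_a(t,t+h)\le2\,\big|\phi_a(u_{a,h}(t),t+h)-\phi_a(u_{a,h}(t),t)\big|.$$

Put $\chi_{a,h}(t)=\phi_a(u_{a,h}(t),t)$. Since $\phi_a(\cdot,t+h)$ is 1-Lipschitz with respect to $\rho$,

$$\sigma_a(t,t+h)\le2\rho\big(u_{a,h}(t),u_{a,h}(t+h)\big)+2\,\big|\chi_{a,h}(t+h)-\chi_{a,h}(t)\big|.$$

We now regard the step $h$ as one more parameter of the family. The curves $u_{a,h}$ have uniformly bounded length because $\rho$ is a gauge. The functions $\chi_{a,h}$ have uniformly bounded variation by (T2). Thus there is $L$, independent of $a$, $h$ and $t$, such that

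$$\sum_{j\in\mathbb Z}\sigma_a\big(t+jh,\,t+(j+1)h\big)\le L. \tag{5}$$

We pass to arbitrary partitions. Integrating (5) over $t\in[0,h)$ gives

$$\int_{\mathbb R}\sigma_a(t,t\pm h)\,dt\le Lh.$$

The two limits $\lim_{h\downarrow0}\sigma_a(t,t\pm h)$ exist by (T2), and they vanish for almost every $t$ by Fatou's lemma. The sets $E_a$ on which one of them is nonzero form a tame family of null sets. By (T1), each $E_a$ has at most $N$ points, with $N$ independent of $a$.

Let $t_0<\dots<t_r$ lie outside $E_a$. Replace $t_j$ by $h\lfloor t_j/h\rfloor$, apply (5) and the triangle inequality, and let $h\downarrow0$. This gives $\sum_j\sigma_a(t_{j-1},t_j)\le L$. Inserting a point of $E_a$ increases such a sum by at most $2\sup\sigma$. Hence the length of $\gamma(a,\cdot)$ is at most $L+2N\sup\sigma$. □

**Lemma 3** *Let $\rho$ be a gauge on $U\subset\mathbb R^D$. For $0<\varepsilon\le1$, the set $U$ is covered by at most $C\varepsilon^{-D}$ open $\rho$-balls of radius $\varepsilon$. Every controlled function is bounded and Borel.*

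*Proof* A *slice of order $j$* is a nonempty subset of $U$ obtained by fixing the first $j$ coordinates. A slice of order $j-1$ is the union of a one-parameter family of slices of order $j$. By Lemma 2, this family has length at most $L$ in the Hausdorff distance, with $L$ independent of the slice.

A maximal subfamily with mutual distances at least $\varepsilon/D$ has at most $1+LD/\varepsilon$ members. Every point of the slice of order $j-1$ is at distance less than $\varepsilon/D$ from one of them. Slices of order $D$ are points, so $D$ repetitions give the covering.

The balls are tame. A controlled function is therefore a uniform limit of tame functions taking finitely many values. □

For an integer $m\ge1$, let $\mathcal Q_m$ be the set of the $m^s$ closed cells of side $1/m$ which tile $I^s$. For $Q\in\mathcal Q_m$, let $Q^*$ be the union of the cells meeting $Q$. Thus $Q^*$ consists of the points of $I^s$ within distance $1/m$ of $Q$. Let $Q_m(y)$ be the first cell containing $y$, in some fixed order.

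**Lemma 4** *Let $\rho$ be a gauge on $U\times I^s$. There is $C$ such that, for all $u\in U$ and $m\ge1$,*

$$\sum_{Q\in\mathcal Q_m}\operatorname{diam}_\rho(\{u\}\times Q^*)\le Cm^{s-1}. \tag{6}$$

*Proof* For $0\le\nu\le s$, consider the tame family of sets

$$A_\nu(y)=\{u\}\times\Big(\big(y+[0,h]^\nu\times\{0\}^{s-\nu}\big)\cap I^s\Big),$$

indexed by $(u,h,y)\in U\times(0,1]\times I^s$. Let $d_H$ be the Hausdorff distance with respect to $\rho$. By Lemma 2, the curve traced by $A_{\nu-1}(y)$ as $y_\nu$ runs through $I$ has $d_H$-length at most $L$. Here $L$ is independent of $u$, of $h$ and of the other coordinates of $y$.

Take $h=1/m$, and let $y$ be the lowest corner of a cell $Q$. Let $\mathbf e_\nu$ be the $\nu$-th unit vector. The set $A_\nu(y)$ is the union of the sets $A_{\nu-1}(y+t\mathbf e_\nu)$, $0\le t\le h$. Hence

$$d_H\big(A_{\nu-1}(y),A_\nu(y)\big)\le\alpha_\nu(Q):=\sup_{0\le t\le h}d_H\big(A_{\nu-1}(y),A_{\nu-1}(y+t\mathbf e_\nu)\big).$$

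Since $A_0(y)$ is a point and $A_s(y)=\{u\}\times Q$,

$$\operatorname{diam}_\rho(\{u\}\times Q)\le2\sum_{\nu=1}^s\alpha_\nu(Q).$$

The sum of $\alpha_\nu(Q)$ over a column of cells in direction $\nu$ is at most $L$, and there are $m^{s-1}$ such columns. This proves (6) with $Q$ in place of $Q^*$.

Finally, the diameter of $\{u\}\times Q^*$ is at most the sum of the diameters of its cells, and each cell belongs to at most $3^s$ of the sets $Q^*$. □

**Lemma 5** *Let $\rho$ be a gauge on $U\times I^s$. There is a gauge $\sigma$ on $U$ with the following properties.*

*(i) If $\sigma(u,u')<1/m$, then for every $y\in I^s$ there is $y'\in Q_m(y)^*$ with $\rho((u,y),(u',y'))<1/m$.*

*(ii) For all $u,u'\in U$,*

$$\int_{I^s}\rho\big((u,y),(u',y)\big)\,dy\le C\sigma(u,u').$$

*Proof* Let $\sigma(u,u')$ be the Hausdorff distance between $\{u\}\times I^s$ and $\{u'\}\times I^s$ with respect to the gauge $\rho((u,y),(u',y'))+|y-y'|$. It is a gauge by Lemma 2, and (i) follows from its definition.

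If $\sigma(u,u')<1/m$, then (i) gives

$$\rho\big((u,y),(u',y)\big)\le\frac1m+\operatorname{diam}_\rho\big(\{u'\}\times Q_m(y)^*\big).$$

By Lemma 4, the integral in (ii) is then at most $C/m$.

If $0<\sigma(u,u')<1$, take the largest admissible $m$, for which $1/m\le2\sigma(u,u')$. If $\sigma(u,u')=0$, let $m\to\infty$. If $\sigma(u,u')\ge1$, use the boundedness of $\rho$. □

To treat unbounded supports, we map them into the cube. Fix a rational $\beta$ with $0<\beta\le\min(1,\delta/(k+1))$, and put

$$T(t)=\tfrac12+\tfrac12\operatorname{sign}(t)\big(1-(1+|t|)^{-\beta}\big).$$

This is an increasing, semialgebraic, 1-Lipschitz bijection of $\mathbb R$ onto $(0,1)$. Let $S$ be its inverse, extended by $S(0)=S(1)=0$. We apply $T$ and $S$ to vectors coordinatewise.

Let $\ell(y)$ be the distance of $y$ from the boundary of $I^s$, where $s\le k$. For $y=T(z)$ we have $2\min(y_\nu,1-y_\nu)=(1+|z_\nu|)^{-\beta}$. Also $T'(t)=\frac\beta2(1+|t|)^{-1-\beta}$ and $\delta/\beta-1\ge s$. Suppose that a distribution $P$ on $\mathbb R^s$ has a density satisfying (4), and let $f$ be the density of the image of $w\,dP$ under $T$. Then

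$$w(z)=(2\ell(y))^{-q/\beta},\qquad f(y)\le C\,\ell(y)^s. \tag{7}$$

**Theorem 1** *Under (a)–(d), for $1\le i\le M$, the function $G_i/W_i$ is controlled on $U_i$, and $g_{i-1}/W_i$ is controlled on $U_{i-1}\times\mathbb R^{k_i}$. In particular, these functions are bounded and Borel, and their variation is uniformly bounded along the members of any tame family of curves.*

*Proof* We use backward induction. The function $G_M/W_M$ is tame and bounded, hence controlled.

Suppose that $G_i/W_i$ is controlled by $\rho$. Since $W_i$ does not depend on the decisions, $g_{i-1}/W_i$ is the infimum of $G_i/W_i$ over the set

$$\{(\bar x_{i-1},x_i,\bar\xi_i):x_i\in\mathcal X_i(\bar x_{i-1},\bar\xi_i)\}.$$

These sets form a tame family of nonempty subsets of $U_i$. The infima over two of them differ by at most their Hausdorff distance with respect to $\rho$. By Lemma 2, $g_{i-1}/W_i$ is controlled.

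Now let $i\ge2$, and write $u=(\bar x_{i-1},\bar\xi_{i-1})$. The function $V(u,y)=(g_{i-1}/W_i)(u,S(y))$ is controlled by some gauge $\rho'$ on $U_{i-1}\times I^{k_i}$. It is bounded and Borel by Lemma 3. Let $f(u,\cdot)$ be the density in (7) for $P_i(\cdot|\bar\xi_{i-1})$, taken as zero on the boundary of the cube. Then

$$F(u):=(G_{i-1}/W_{i-1})(u)=\int V(u,y)f(u,y)\,dy.$$

Since $V$ and $f$ are bounded,

$$|F(u)-F(u')|\le C\int\rho'\big((u,y),(u',y)\big)\,dy+C\int|f(u,y)-f(u',y)|\,dy .$$

The first integral is bounded by a gauge, by Lemma 5(ii). If $p_i$ is tame, then $f$ is bounded and tame, and Lemma 5(ii) applied to the gauge $|f(u,y)-f(u',y')|$ bounds the second integral by a gauge. Otherwise, (d) gives such a bound directly. Hence $F$ is controlled. □

*Remark 2* No bound on the variation holds for all distributions, even for a fixed semialgebraic problem. Let $M=3$. Let the second decision be a pair $(a,b)$ with $a+b=\xi_2$, and let

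$$g_3=-\mathbf 1\{\xi_3=a\}-\mathbf 1\{\xi_3=b\}.$$

Let $\xi_3$ be independent of $\xi_2$ and uniform on $\{3^{-1},\dots,3^{-N}\}$. As a function of $\xi_2$, the cost-to-go $g_1$ equals $-2/N$ at the $N(N+1)/2$ sums of two atoms and $-1/N$ elsewhere. Its variation is $N+1$, although the variation of $G_2$ along any line is at most 4.

## 5 Numerical integration of controlled functions

Let $P$ be a distribution on $\mathbb R^s$, $s\le k$, whose density satisfies (4). Let $V$ be controlled by a gauge $\rho$ on $U\times I^s$. For a discrete distribution $\Gamma$, put

$$e(\Gamma)=\sup_{u\in U}\Big|\int w(z)V(u,T(z))\,(\Gamma-P)(dz)\Big|.$$

Let $d_r$, $1\le r<\infty$, denote the Wasserstein distance of order $r$ on $\mathbb R^s$.

In the rest of this section, we identify $z$ with $y=T(z)$. Thus $P$ and $w$ are defined on the open cube.

**Definition 6** The *grid discretization* $\Gamma_m$ of $P$ puts, for each $Q\in\mathcal Q_m$, the mass $P(Q)$ at the point of $Q$ whose coordinates are nearest to $1/2$.

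The *randomized grid* $\hat\Gamma_m$ puts the mass $P(Q)$ at a random point $Y_Q$ with distribution $P(\cdot|Q)$. These points are independent. Cells of probability zero are omitted.

In the original coordinates, $\Gamma_m$ is a grid discretization in the sense of Šmíd (2009, Definition 4), with cut points $S(j/m)$, $0<j<m$. Each of its atoms minimizes $w$ on its cell. Therefore

$$\int w\,d\Gamma_m\le\int w\,dP=\mathbb E\int w\,d\hat\Gamma_m. \tag{8}$$

**Lemma 6** *The following bounds hold with constants which are the same for all $P$ satisfying (4).*

*(i) If $q=0$, then $e(\Gamma)\le C\,d_r(P,\Gamma)^{r/(r+1)}$ for every $\Gamma$.*

*(ii) $e(\Gamma_m)\le C/m$.*

*(iii) For $m\ge2$, $e(\hat\Gamma_m)$ is at most the random variable $b$ defined in (11) below, and*

$$\mathbb Eb\le C\,m^{-(s+1)/2}\sqrt{\log m}.$$

*If $q=0$, then $b$ itself satisfies this bound with probability at least $1-m^{-2}$.*

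*Proof* (i) Put $d=d_r(P,\Gamma)$. Since $V$ is bounded, we may suppose $d\le1$. Let $(Y,Y')$ be the image under $T$ of an optimal coupling of $P$ and $\Gamma$. Then

$$|V(u,Y)-V(u,Y')|\le\operatorname{diam}_\rho\big(\{u\}\times Q_m(Y)^*\big)+C\,\mathbf 1\{|Y-Y'|>1/m\}.$$

The density of $Y$ is bounded by (7). Lemma 4 and Markov's inequality give $e(\Gamma)\le C/m+C(md)^r$. Take $m=\lceil d^{-r/(r+1)}\rceil$.

(ii) Call a cell *outer* if it meets the boundary of $I^s$, and *inner* otherwise. By (7),

$$\sum_{Q\text{ outer}}\int_Qw\,dP\le Cm^{-s-1}. \tag{9}$$

For an inner cell, put $\ell_Q=\min_Q\ell\ge1/m$. On $Q$ we have $\ell_Q\le\ell\le\ell_Q+1/m\le2\ell_Q$. Write $\operatorname{osc}_Q$ for the supremum minus the infimum over $Q$. Then (7) yields

$$P(Q)\max_Qw\le Cm^{-s}\ell_Q,\qquad \operatorname{osc}_Qw\le\frac{C}{m\ell_Q}\max_Qw .$$

Consequently, every function $F$ with $|F|\le\sup|V|+1$ satisfies

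$$P(Q)\operatorname{osc}_Q(wF)\le Cm^{-s}\big(\operatorname{osc}_QF+1/m\big). \tag{10}$$

Take $F=V(u,\cdot)$. By (10) and Lemma 4, the inner cells contribute at most $C/m$ to the error. The outer cells contribute at most $Cm^{-s-1}$, by (9) and the choice of the atoms.

(iii) Put $m'=m^{s+1}$. Let $\sigma$ be the gauge of Lemma 5. By Lemma 3, there are points $u_1,\dots,u_N$, with $\log N\le C\log m$, such that every $u\in U$ satisfies $\sigma(u,u_j)<1/m'$ for some $j$. Define the step functions

$$F_j^+(y)=\sup_{Q_{m'}(y)^*}V(u_j,\cdot)+\frac1{m'},\qquad F_j^-(y)=\inf_{Q_{m'}(y)^*}V(u_j,\cdot)-\frac1{m'}.$$

They do not depend on $P$. If $\sigma(u,u_j)<1/m'$, then $F_j^-\le V(u,\cdot)\le F_j^+$ by Lemma 5(i). By Lemma 4 and (7),

$$\int w\,(F_j^+-F_j^-)\,dP\le C/m'.$$

For $Q\in\mathcal Q_m$, put

$$Z_Q(F)=P(Q)\,(wF)(Y_Q)-\int_QwF\,dP.$$

The preceding bounds and (9) show that $e(\hat\Gamma_m)$ is at most

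$$b:=\max_{j,\pm}\Big|\sum_{Q\text{ inner}}Z_Q(F_j^\pm)\Big|+C\sum_{Q\text{ outer}}P(Q)\,w(Y_Q)+Cm^{-s-1}. \tag{11}$$

By (9), the middle term has mean at most $Cm^{-s-1}$. If $q=0$, it is deterministic.

Since $m'\ge2m$, we have $Q_{m'}(y)^*\subset Q^*$ whenever $y\in Q\in\mathcal Q_m$. Hence $\operatorname{osc}_QF_j^\pm\le\operatorname{diam}_\rho(\{u_j\}\times Q^*)$. For fixed $j$ and sign, the variables $Z_Q(F_j^\pm)$ are independent and centred. By (10), those of the inner cells take values in intervals of lengths

$$r_Q\le Cm^{-s}\big(\operatorname{diam}_\rho(\{u_j\}\times Q^*)+1/m\big).$$

Since $\rho$ is bounded, Lemma 4 gives $\sum r_Q^2\le Cm^{-s-1}$.

By Hoeffding's inequality, the maximum in (11) exceeds $t\,m^{-(s+1)/2}$ with probability at most $4Ne^{-ct^2}$. Both assertions of (iii) follow. □

## 6 Upper bound and convergence rate of the expected loss

By Theorem 1, for $u=(\bar x_i,\bar\xi_i)\in U_i$ and $i<M$ we can write

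$$g_i(u,z)=W_i(\bar\xi_i)\,w(z)\,V_i(u,T(z)), \tag{12}$$

where $V_i$ is controlled on $U_i\times I^{k_{i+1}}$. Lemma 6 thus applies at every stage, uniformly in the history and in the decisions.

We first give a bound valid for any scheme.

**Theorem 2** *Assume (a)–(d) with $q=0$, and let $1\le r<\infty$. Let $\Pi$ be a deterministic scheme such that*

$$d_r\big(P_i(\cdot|\bar\xi_{i-1}),\Pi_i(\cdot|\bar\xi_{i-1})\big)\le d$$

*for all $i$ and $\bar\xi_{i-1}$. Then*

$$\eta_\Pi\le C\,d^{\,r/(r+1)}+M\tau,$$

*where $C$ does not depend on $\Pi$, $d$ or $\xi_1$.*

*Proof* By (12) and Lemma 6(i), Lemma 1 applies with $b_{i+1}=\varepsilon=Cd^{r/(r+1)}$. □

The next theorem gives the convergence rates. Recall that $k$ and $\kappa$ are defined in (1).

**Theorem 3** *Assume (a)–(d), and let $n\ge2$.*

*(i) Let $\Pi^n$ use the grid discretization $\Gamma_m$ of every conditional distribution, with $m=\lfloor n^{1/k}\rfloor$. Then $\Pi^n$ has at most $n$ atoms and*

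$$\eta_{\Pi^n}\le C\,w(\xi_1)\,n^{-1/k}+M\tau .$$

*(ii) Let $\hat\Pi^n$ use the randomized grid $\hat\Gamma_{m_i}$ at stage $i$, with $m_i=\lfloor n^{2/((k_i+1)\kappa)}\rfloor$. Then $\hat\Pi^n$ has at most $n$ atoms and*

$$\eta_{\hat\Pi^n}\le C\,w(\xi_1)\,n^{-1/\kappa}\sqrt{\log n}+M\tau .$$

*The constant $C$ does not depend on $n$ or $\xi_1$. The schemes depend only on $n$, $\beta$ and the distributions.*

*Proof* (i) The scheme has at most $m^k\le n$ atoms. By (8), (12) and Lemma 6(ii), Lemma 1 applies with $b_{i+1}=CW_i/m$.

(ii) The number of atoms is at most

$$\prod_im_i^{k_i}\le\prod_in^{\kappa_i/\kappa}=n.$$

Let the seed $\omega_i$ consist of one independent uniform vector for each cell, and generate $Y_Q$ from it by successive conditional quantiles. The scheme and the variable (11) are then Borel in the history and the seed.

Let $n$ be so large that all $m_i\ge2$. Take $b_{i+1}=W_i\,b$, where $b$ is given by (11) for $V_i$ and $P_{i+1}(\cdot|\bar\xi_i)$. Since $m_i^{-(k_i+1)/2}\le Cn^{-1/\kappa}$, the assertion follows from (8), Lemma 6(iii) and Lemma 1.

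The finitely many remaining $n$ are covered by the bound $\eta_\Pi\le Cw(\xi_1)$, which follows from (b) and (c). □

The uniformity in $\xi_1$ has a consequence which is of interest even for linear problems: no Lipschitz constant or condition number enters the bounds.

**Corollary** *Fix the dimensions, and distributions satisfying (c) and (d) with $q=0$. Consider semialgebraic problems satisfying (a) and $|g_M|\le1$ on $U_M$.*

*(i) The constants in Theorems 2 and 3 can be chosen to depend on the problem only through the number and the degrees of the polynomials describing it, and not through their coefficients.*

*(ii) If $\xi_2,\dots,\xi_M$ are independent, with distributions not depending on $\xi_1$, there is a single sequence of deterministic schemes with at most $n$ atoms whose loss is $O(n^{-1/\kappa}\sqrt{\log n})+M\tau$ for every such problem.*

*Proof* (i) Fix the number and the degrees of the polynomials, and one of the finitely many Boolean combinations of their sign conditions. Append the coefficients of the polynomials to $\xi_1$.

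The coefficient vectors which define an admissible problem form a semialgebraic set. For all other vectors, put $\mathcal X_i=\{0\}$ and $g_M=0$. The result is one problem satisfying (a)–(d) with $w=1$, and the bounds for it are uniform in $\xi_1$.

(ii) Draw one randomized grid for each stage and each $m$. Take one of the problems constructed in (i). By Lemma 6(iii) and the Borel–Cantelli lemma, almost surely

$$e(\hat\Gamma_m)\le Cm^{-(k_i+1)/2}\sqrt{\log m}$$

at every stage $i$ and for all large $m$. There are countably many such problems, so some realization has this property for all of them. Apply Lemma 1 to that realization, with $m_i$ as in Theorem 3(ii). □

## 7 Lower bound

We now admit all scenario trees. A *scenario tree* is a rooted tree with levels $1,\dots,M$ and all leaves at level $M$. Each node of level $i\ge2$ carries a value of $\xi_i$ and a positive conditional probability. The shape is arbitrary, and the tree may be chosen with full knowledge of the problem.

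Let $\mathcal H_s$ be the family of half-spaces $\{z\in\mathbb R^s:\theta\cdot z\le t\}$ with $\|\theta\|_2=1$ and $|t|\le s$. Let $\operatorname{vol}$ be the uniform distribution on $I^s$. For a discrete distribution $\Gamma$ on $I^s$, put

$$D(\Gamma)=\max_{H\in\mathcal H_s}\big(\Gamma(H)-\operatorname{vol}(H)\big).$$

The maximum exists by upper semicontinuity. Passing to the opposite closed half-space shows that $|\Gamma(H)-\operatorname{vol}(H)|\le D(\Gamma)$ for all $H$.

The following lemma is a weighted form of the bound of Alexander (1990). We include a short proof.

**Lemma 7** *There is $c>0$, depending only on $s$, such that every distribution $\Gamma$ which puts weights $\pi_1,\pi_2,\dots$ on finitely many points of $I^s$, not necessarily distinct, satisfies*

$$D(\Gamma)\ge c\sum_j\pi_j\,\pi_j^{(s+1)/(2s)}.$$

*Proof* Put $\mu=\Gamma-\operatorname{vol}$ and $R=\sum_j\pi_j^2$. Choose $(\theta,t)$ uniformly at random. The half-space $H$ separates two points $z,z'\in I^s$ with probability proportional to $\|z-z'\|_2$. Since $\mu$ has total mass zero,

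$$D(\Gamma)^2\ge\mathbb E\,\mu(H)^2=-\frac12\iint\mathbb E\big(\mathbf 1_H(z)-\mathbf 1_H(z')\big)^2\,d\mu\,d\mu=-c\iint\|z-z'\|_2\,d\mu\,d\mu .$$

Using $\int_0^\infty(1-e^{-a^2/h^2})\,dh=a\sqrt\pi$ for $a\ge0$, we obtain

$$D(\Gamma)^2\ge c\int_0^\infty K(h)\,dh,\qquad K(h)=\iint e^{-\|z-z'\|_2^2/h^2}\,d\mu\,d\mu .$$

The Gaussian kernel is positive definite, so $K\ge0$. Expand $\mu\otimes\mu$ and drop all positive terms except the diagonal ones. This gives $K(h)\ge R-Ch^s$.

Hence $K(h)\ge R/2$ for $h\le cR^{1/s}$, and so $D(\Gamma)\ge cR^{(s+1)/(2s)}$. Since $(s+1)/(2s)\le1$, Jensen's inequality completes the proof. □

Consider the following problem. The vectors $\xi_2,\dots,\xi_M$ are independent and uniform on unit cubes. At each stage $i<M$, one chooses a half-space $H_i\in\mathcal H_{k_{i+1}}$. At the first stage, one also chooses a stake $\lambda\in[0,1]$. The cost is

$$g_M=\psi(\lambda,\xi_1)+\lambda\sum_{i=1}^{M-1}\big(\operatorname{vol}(H_i)-\mathbf 1\{\xi_{i+1}\in H_i\}\big). \tag{13}$$

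By inclusion–exclusion over the vertices of the cube, $\operatorname{vol}(H)$ is a piecewise rational, semialgebraic function of $(\theta,t)$. For bounded semialgebraic $\psi$, the problem is therefore semialgebraic and satisfies (a)–(d) with $q=0$.

**Theorem 4** *Fix $M\ge2$ and $k_2,\dots,k_M$. There is $c\in(0,1]$ with the following property. Take any scenario tree with at most $n$ leaves and with values in the unit cubes. Take any policy for (13) whose first decision is optimal for that tree.*

*(i) If $\psi=\lambda\min(|\xi_1|,1)$ and $\xi_1=cn^{-1/\kappa}$, the expected loss of the policy equals $cn^{-1/\kappa}$.*

*(ii) If $\psi=\lambda^r$ for an integer $r\ge2$, the expected loss is at least $c_r\,n^{-r/((r-1)\kappa)}$, where $c_r>0$ does not depend on $n$ or on the tree.*

*If the tree comes from a scheme of grid discretizations with at most $n$ atoms, both assertions hold with $k$ in place of $\kappa$.*

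*Proof* Each $H_i$ is chosen before $\xi_{i+1}$ is observed. The true expected cost of any policy is therefore $\psi(\lambda,\xi_1)$, and the optimal value is zero.

On the tree, the half-spaces can be optimized separately at each node. The first decision thus minimizes $\psi(\lambda,\xi_1)-\lambda\Delta$, where

$$\Delta=\sum_{v\text{ not a leaf}}\Pr(v)\,D(\Gamma_v)$$

and $\Gamma_v$ is the distribution of the values of the children of $v$.

For a leaf $l$, let $\pi_{2,l},\dots,\pi_{M,l}$ be the conditional probabilities along its path, and let $\pi_l$ be their product. By Lemma 7,

$$\Delta\ge c'\sum_l\pi_l\sum_{i=2}^M\pi_{i,l}^{1/\kappa_i}.$$

Put $a_l=\max_i\pi_{i,l}^{1/\kappa_i}$. Then $\pi_l\le\prod_ia_l^{\kappa_i}=a_l^\kappa$. Hence, by convexity,

$$\Delta\ge c'\sum_l\pi_l^{1+1/\kappa}\ge c'n^{-1/\kappa}.$$

Choose $c<\min(c',1/2)$. In case (i), $\Delta>\xi_1$, so $\lambda=1$ and the loss equals $\xi_1$. In case (ii), $\lambda=\min\big(1,(\Delta/r)^{1/(r-1)}\big)$ and the loss equals $\lambda^r$. This proves both assertions.

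Finally, on a product grid with at most $n_i$ points in $I^{k_i}$, some coordinate takes at most $n_i^{1/k_i}$ values. Some hyperplane therefore carries mass at least $n_i^{-1/k_i}$. One of the two closed half-spaces bounded by it shows that $D\ge\frac12n_i^{-1/k_i}$. Since $\prod_in_i\le n$,

$$\Delta\ge\tfrac12\max_in_i^{-1/k_i}\ge\tfrac12n^{-1/k},$$

and we conclude as before. □

By part (i), the bounds of Theorem 3, which are uniform in $\xi_1$, are sharp up to a constant for grids and up to the factor $\sqrt{\log n}$ for arbitrary trees. By part (ii) with large $r$, neither exponent can be improved for the whole class even when each problem is held fixed as $n\to\infty$.

## 8 Conclusion

For tame problems satisfying (a)–(d), the convergence rate of the expected loss requires no continuity of the cost-to-go functions. The relevant property is Lipschitz continuity with respect to a gauge, and it holds automatically at every stage.

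Grid discretizations then converge at the rate $n^{-1/k}$. Placing one random atom in each cell, with suitably chosen cell sizes, gives the exponent $1/\kappa$, which no choice of scenario trees improves on this class. If all random parameters are scalar, then $\kappa=k$ and the deterministic grid has the exact optimal order. In the other cases, we have not determined whether the factor $\sqrt{\log n}$ is necessary. Nor have we estimated how the constants grow with the number of stages.
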